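# On the Extension of Hoffman's Error Bound to Convex and Quasi-Convex Polynomial Programmes: Degree Eleven Is the Exact Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent systems of $m$ inequalities defined by polynomials that are quasi-convex on $\mathbb R^n$. We prove that if all degrees are at most eleven, then the distance from any point of $\mathbb R^n$ to the solution set is at most a constant times $r+r^{1/D}$. Here $r$ is the residual and $D$ is the product of the $\min\{m,n\}$ largest degrees. No constraint qualification is needed, the solution set may be unbounded, and one constant serves all feasible right-hand sides in a bounded set. On such right-hand sides the solution set is therefore Hölder continuous in the Hausdorff metric.

The degree bound is exact. For a system of one linear inequality and one convex inequality of degree twelve, satisfying the Slater condition, we exhibit points whose residuals tend to zero while their distances to the solution set tend to infinity. On bounded sets the estimate holds in every degree. The exponent $1/D$ is best possible when the degrees are even.

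**Keywords:** convex and quasi-convex polynomials, global error bound, continuity of the solution set, Frank-Wolfe theorem

## 1. Introduction

We consider the feasible set

$$\mathcal R(b)=\{x\in\mathbb R^n\mid f_i(x)\le b_i,\ i\in J=\{1,\dots,m\}\},\tag{1}$$

where the $f_i$ are nonconstant polynomials, quasi-convex on $\mathbb R^n$, of degrees $d_1\ge\dots\ge d_m$. We put

$$r(x,b)=\max\{0,f_1(x)-b_1,\dots,f_m(x)-b_m\},\qquad D=d_1d_2\cdots d_{\min\{m,n\}}.$$

The Frank-Wolfe theorem [6] extends to programmes with convex polynomial data [3] and with quasi-convex polynomial data [2]. Obuchowska [12] added a class of faithfully convex functions, and deduced a continuity property of the solution set: if $\mathcal R(b^k)\ne\emptyset$ for nonnegative vectors $b^k\to0$, then $\mathcal R(0)\ne\emptyset$. This does not say that the perturbed sets are close to $\mathcal R(0)$. When the sets are unbounded, a nearly feasible point might lie far from every feasible one.

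Hoffman [7] excluded this for linear systems by proving $\operatorname{dist}(x,\mathcal R(b))\le\tau\,r(x,b)$ for all $x$. In 1994 Luo and Luo [10] obtained the same bound for convex quadratic systems with a Slater point, and Wang and Pang [18] obtained a global Hölder bound for all consistent convex quadratic systems. On the other hand, Shironin [16] constructed a convex polynomial system of degree sixteen for which no such bound holds (see also [9]).

Later results valid in all degrees are accordingly restricted in other ways. They treat a single convex polynomial, possibly over a polyhedron [8, 9], impose further conditions on the system [11], or are local [4]. To our knowledge the question was undecided for the degrees between two and sixteen, and no global bound was available for quasi-convex polynomial systems.

In this paper we determine the exact range of degrees. If $d_1\le 11$, we show that

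$$\operatorname{dist}(x,\mathcal R(b))\le\tau\big(r(x,b)+r(x,b)^{1/D}\big)\qquad\text{for all }x\in\mathbb R^n,\tag{2}$$

with one constant $\tau$ for all $b$ in a bounded set for which $\mathcal R(b)\neq\emptyset$ (Theorem 4.2). If the polynomials are also convex and $b$ is fixed and admits a Slater point, the bound is linear in $r$. In degree twelve every bound of this kind fails, even for convex systems with a Slater point (Theorem 4.3).

We also prove a local bound with exponent $1/D$ in all degrees, with a constant independent of $b$ (Theorem 4.1). Local bounds for convex polynomial systems are given in [4], and convex polynomials are also treated in the recent preprint [19]. We claim no priority for the convex case of Theorem 4.1 with fixed $b$.

The passage from local to global bounds depends on the limits of normal vectors at infinity, as in the asymptotic constraint qualification of Auslender and Crouzeix [1]. Our main step, in Section 3, shows that below degree twelve these limits always point in the direction in which the boundary points escape.

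## 2. Auxiliary results on quasi-convex polynomials

We write $|\cdot|$ for the Euclidean norm, $B_\rho$ for the closed ball of radius $\rho$ about the origin, and $L_\beta(f)=\{x\mid f(x)\le\beta\}$. The letters $c,C$ denote positive constants that may change from line to line. A monomial is *even* if all its exponents are even. We use three standard facts.

**(E1)** For polynomials $h$ of bounded degree in a bounded number of variables, each term of $h$ is bounded on a box $\prod_p[-\rho_p,\rho_p]$, or on an interval $[0,\rho]$, by $C$ times the maximum of $|h|$ there. The constant does not depend on the box. This is equivalence of norms after rescaling.

**(E2)** The vertices of the Newton polytope of a nonnegative polynomial are even [13]. Hence the absolute value of each of its monomials is a weighted geometric mean of its even monomials.

**(E3)** A nonconstant quasi-convex polynomial $h$ of one variable is monotone if its degree is odd, and has a positive leading coefficient if its degree is even. For every $t_0$, we have $h\ge h(t_0)$ on at least one side of $t_0$.

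**Lemma 2.1** ([2]; see the proof of Lemma 2.4 in [12]). *Let $f$ be a quasi-convex polynomial and $s\in\mathbb R^n$. The polynomials $t\mapsto f(x+ts)$, $x\in\mathbb R^n$, all have the same degree. If this degree is positive, they have the same leading coefficient.*

We denote this degree by $d_f(s)$. The *constancy space* $M_f=\{s\mid d_f(s)=0\}$ is a subspace, and $f$ is invariant under translations by it. An unbounded closed convex set contains a half-line. By (E3), therefore, either $d_f(s)$ is odd for some $s$, or each level set of $f$ lies within a bounded distance of $M_f$.

The next lemma is an analogue at infinity of the weighted normal form of convex functions of finite type [15].

**Lemma 2.2.** *Let $f$ be a quasi-convex polynomial, and let $e_1,\dots,e_l$ be linearly independent vectors with $j_p=d_f(e_p)\ge1$. Then every monomial $y^\alpha$ of $f(\sum_p y_pe_p)$ satisfies $\sum_p\alpha_p/j_p\le1$.*

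**Proof:** For large $\lambda$ the points $\pm c\lambda^{1/j_p}e_p$ belong to $L_\lambda(f)$. By convexity of this set, $f\le\lambda$ on the box $|y_p|\le c\lambda^{1/j_p}/l$. If $y$ lies in the box, then (E3) gives $f(0)\le f\le\lambda$ on one of the segments $[0,y]$, $[0,-y]$. Applying (E1) to $t\mapsto f(ty)$ gives $|f(y)|\le C\lambda$. Applying (E1) to the box gives $\lambda^{\sum\alpha_p/j_p}\le C\lambda$ for every monomial. Let $\lambda\to\infty$. □

**Lemma 2.3.** *Let $f$ be a quasi-convex polynomial of degree $d\ge1$, and let $\rho>0$.*

(i) *There is $c>0$ such that for all $x,y\in B_\rho$,*
$$f\big(\tfrac12(x+y)\big)\le\max\{f(x),f(y)\}-c\operatorname{dist}(x-y,M_f)^d.$$

(ii) *There is $C$ such that whenever $|\beta|\le\rho$, $L_\beta(f)\ne\emptyset$ and $r=f(x)-\beta>0$,*
$$\operatorname{dist}(x,L_\beta(f))\le C(r+r^{1/d}).$$
*If $d_f(s)=\kappa$ is odd for some $s$, the right-hand side may be replaced by $Cr^{1/\kappa}$.*

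**Proof:** Let $z$ lie within a fixed distance of $M_f$, and let $w\perp M_f$ be a unit vector. The polynomial $t\mapsto f(z+tw)-f(z)$ is nonzero by Lemma 2.1. By compactness its largest coefficient is bounded away from zero in absolute value. Thus (E1) gives

$$\max_{0\le t\le\delta}|f(z+tw)-f(z)|\ge c\min\{\delta,\delta^d\}\qquad(\delta>0).\tag{3}$$

(i) Let $z=\frac12(x+y)$, and write $x-y\in 2\delta w+M_f$ with $w$ as above and $0\le\delta\le\rho$. By (E3), we have $f(z)\le f\le\max\{f(x),f(y)\}$ on one of the segments $[z,z\pm\delta w]$. Now apply (3).

(ii) Suppose that $d_f(s)=\kappa$ is odd, with the sign of $s$ chosen so that $f(x+ts)$ decreases in $t$. Let $t>0$ solve $f(x+ts)=\beta$. The leading coefficient does not depend on $x$, so (E1) gives $t^\kappa\le Cr$. Note that $r^{1/\kappa}\le r+r^{1/d}$.

If there is no such $s$, the projection $z$ of $x$ onto $L_\beta(f)$ lies within a fixed distance of $M_f$, and $x-z\perp M_f$. On $[z,x]$ we have $\beta=f(z)\le f\le\beta+r$, so (3) applies with $\delta=|x-z|$. □

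**Lemma 2.4.** *Let $f$ be a quasi-convex polynomial with $M_f=\{0\}$, and let $\kappa=d_f(s)$ be odd. If $e$ is not a multiple of $s$, then $d_f(e)$ is a positive even multiple of $\kappa$.*

**Proof:** Put $j=d_f(e)\ge1$. By Lemma 2.2 the limit
$$P(u,t)=\lim_{\lambda\to\infty}\lambda^{-1}f(\lambda^{1/j}ue+\lambda^{1/\kappa}ts)$$
exists. It is a quasi-convex polynomial containing $u^j$ and $t^\kappa$, and each of its monomials $u^at^{a'}$ satisfies $a/j+a'/\kappa=1$.

Suppose that $\kappa$ does not divide $j$. Then no monomial has $a'=1$, so $\nabla P(1,0)=(\gamma,0)$ with $\gamma\ne0$. By quasi-convexity, $P(u,t)\le P(1,0)$ implies $\gamma(u-1)\le0$. But $\kappa$ is odd, so for every $u$ some $t$ satisfies $P(u,t)\le P(1,0)$. This contradiction shows that $\kappa$ divides $j$.

If $j$ were odd, exchanging $e$ and $s$ would give $j=\kappa$. By Lemma 2.2, $f$ would have degree $\kappa$ on the plane spanned by $e$ and $s$. Its leading form, being of odd degree, would vanish at some $e'\neq0$ in this plane. Then $e'$ is not a multiple of $s$ and $0<d_f(e')<\kappa$, contrary to the divisibility just proved. □

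## 3. Limiting normals of the (quasi-)convex polynomial constraints

**Definition 3.1.** A quasi-convex polynomial $f$ is *regular at infinity* if the following holds. Let $\beta_k$ be bounded, and let $x^k$ be a boundary point of $L_{\beta_k}(f)$ with outer unit normal $\nu^k$. If $\operatorname{dist}(x^k,M_f)\to\infty$ and $\nu^k\to\nu$, then $\langle\nu,x^k\rangle\to+\infty$.

The inner product here is taken with the limit $\nu$, not with $\nu^k$. The main case to be understood is $f(y,t)=g(y)-t$ with $g$ convex.

In Lemmas 3.1–3.3, $g$ is a convex polynomial of degree at most ten on a Euclidean space, with $d_g(w)\ge2$ for every $w\ne0$. We write $g$ in the coordinates $y_p$ of an arbitrary basis $(e_p)$, and call $j_p=d_g(e_p)\in\{2,4,6,8,10\}$ the *level* of $y_p$. If a monomial has total degree $a_j$ in the coordinates of level $j$, its *weight* is $\sum_j a_j/j$. When $a_2=0$, its *type* is $(a_4,a_6,a_8,a_{10})$. By Lemma 2.2, all monomials of $g$ have weight at most one.

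**Lemma 3.1.** (i) *No monomial of $g$ has type $(0,2,2,4)$.*

(ii) *If $j_i=4$, $j_p=8$, and $y_i^2y_p^2$ occurs in some $\partial_q^2g$, then $y_i^2y_p^4$ occurs in $g$.*

**Proof:** (i) Set the coordinates of levels 2 and 4 equal to zero. Let $z,u,w$ be the vectors of coordinates of levels $6,8,10$. Delete from $g$ the terms of degree at most one in $(u,w)$. The resulting polynomial $\tilde g$ is convex in $(u,w)$. It is nonnegative, because it vanishes together with its $(u,w)$-gradient at $(u,w)=0$.

Assign to $z,u,w$ the new weights $3/16$, $1/8$, $1/10$. An even monomial of $\tilde g$ has $a_6\in\{0,2,4\}$.

- If $a_6=0$, its new weight is at most $1$.
- If $a_6=4$, then $a_8/8+a_{10}/10\le1/3$. By evenness this sum is at most $1/4$, so the new weight is at most $1$.
- If $a_6=2$, then $a_8/8+a_{10}/10\le2/3$. Either this sum is at most $3/5$ and the new weight is less than $1$, or $(a_8,a_{10})=(2,4)$ and the new weight is $41/40$.

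Suppose that type $(0,2,2,4)$ occurs. By (E2), the part $T$ of $\tilde g$ of largest new weight then consists of monomials of this type only. As a limit of rescalings of $\tilde g$, it is nonnegative and convex in $(u,w)$. Hence
$$0\le T(z,u,w)\le\tfrac12T(z,2u,0)+\tfrac12T(z,0,2w)=0,$$
a contradiction.

(ii) The weight bound gives $j_q\ge8$, so $q\ne i$. The case $q=p$ is immediate. Otherwise restrict $g$ to the coordinates $y_i,y_p,y_q$. Its Hessian in $(y_p,y_q)$ is positive semidefinite for all real $y_i$ and has degree at most three in $y_i$. Its degree in $y_i$ is therefore at most two, and the coefficient $Q(y_p,y_q)$ of $y_i^2$ in $g$ is convex.

The polynomial $Q$ contains $y_p^2y_q^2$, so by Lemma 2.1 its degree along $e_p$ exceeds two. This degree is even by convexity, and at most four by the weight bound. Hence $Q(y_p,0)$ contains $y_p^4$. □

If $j_p=8$, let $I_p$ be the set of indices $i$ of level 4 such that $y_i^2y_p^4$ occurs in $g$. For other $p$ let $I_p=\emptyset$. Define

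$$F_p(y)=\max\Big\{|y_p|^{j_p-1},\ \max_{i\in I_p}y_i^2|y_p|^3\Big\},$$

$$G_0(y)=\max\Big\{1,\max_p|y_p|^{j_p-1}\Big\},\qquad G(y)=\max\Big\{1,\max_pF_p(y)\Big\}.$$

**Lemma 3.2.** (i) *Let $\mu$ be an even monomial of some $\partial_q^2g$. Let $\sigma$ be the absolute value of a coordinate of $y$, and suppose that $\sigma\le|y_p|$ for each variable $y_p$ of $\mu$. Then either $\sigma\mu(y)\le G_0(y)$, or $\mu=y_i^2y_p^2$ with $i\in I_p$ and $\sigma\mu(y)\le F_p(y)$.*

(ii) *There is $C$ such that every monomial $\mu$ of every $\partial_qg$ satisfies $|\mu(y)|\le CG(y)$ for all $y$.*

**Proof:** (i) The case $\mu=1$ is clear. Otherwise let $j^*$ be the highest level occurring in $\mu$. Since $|y_p|\le G_0(y)^{1/(j_p-1)}$, we have
$$\sigma\mu(y)\le G_0(y)^W,\qquad W=\frac1{j^*-1}+\sum_j\frac{a_j}{j-1}.$$

The weight of $\mu$ is at most $1-2/j_q\le4/5$. In particular $a_2=0$. If only one level $j$ occurs, then $a_j\le j-2$ and $W\le1$. The even types of weight at most $4/5$ involving two or more levels are exactly the following nine.

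| Type | $W$ | Type | $W$ | Type | $W$ |
|---|---|---|---|---|---|
| $(2,0,2,0)$ | $23/21$ | $(0,2,2,0)$ | $29/35$ | $(0,0,2,2)$ | $13/21$ |
| $(0,2,2,2)$ | $107/105$ | $(0,2,0,2)$ | $11/15$ | $(0,0,2,4)$ | $53/63$ |
| $(2,0,0,2)$ | $1$ | $(0,2,0,4)$ | $43/45$ | $(0,0,4,2)$ | $19/21$ |

Only two of them have $W>1$. Type $(0,2,2,2)$ has weight $47/60$, which forces $j_q=10$, and it is then excluded by Lemma 3.1(i). For type $(2,0,2,0)$, Lemma 3.1(ii) gives the second alternative.

(ii) We may assume that $\mu\ne1$ and $\mu(y)\ne0$. Let $y_p$ be a variable of $\mu$ of least absolute value $\sigma$. Let $\Pi$ be the box of points $y'$ with $|y'_l|\le|y_l|$ if $|y_l|\ge\sigma$, and $y'_l=0$ otherwise.

By (E2) and (i), every diagonal entry of $\nabla^2g$ is at most $CG(y)/\sigma$ on $\Pi$. The Hessian is positive semidefinite, so $|\partial_p\partial_qg|$ has the same bound. Since $\mu/y_p$ is a monomial of $\partial_p\partial_qg$ in the variables of $\Pi$, (E1) gives $|\mu(y)|/\sigma\le CG(y)/\sigma$. □

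We next use a familiar decomposition of divergent sequences; see, for example, [5]. If $|y^k|\to\infty$, there are a subsequence, an orthonormal basis $(e_p)$ and an index $l\geq1$ such that

$$y^k_1,\dots,y^k_l\to+\infty,\qquad y^k_{q+1}/y^k_q\to0\ \ (q<l),\qquad y^k_q=O(1)\ \ (q>l).\tag{4}$$

Indeed, take for $e_1$ a limit of $y^k/|y^k|$, project onto $e_1^\perp$, and repeat while the projected sequence is unbounded.

**Lemma 3.3.** *If $|y^k|\to\infty$, then $|\nabla g(y^k)|\to\infty$. If moreover $\nabla g(y^k)/|\nabla g(y^k)|\to\nu$, then $\langle\nu,y^k\rangle\to+\infty$.*

**Proof:** It suffices to prove the assertions along a further subsequence of any subsequence. We may thus use a basis satisfying (4). We omit the index $k$ and write $G=G(y)$, which tends to infinity. We may assume that all ratios $F_p(y)/G$ and $|y_p|^{j_p-1}/G$ converge.

Let $p$ be the first index for which $F_p(y)/G$ has a positive limit. If $q>l$, then $F_q(y)=O(G^{2/3})$, so $p\le l$. Put
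$$\sigma=y_p,\qquad\bar y=(y_1,\dots,y_{p-1},0,\dots,0).$$
Then $G(\bar y)=o(G)$.

Let $q\le p$, and let $\mu$ be a monomial of $\partial_qg$ containing some $y_{q'}$ with $q'>q$. Then $\mu=(y_{q'}/y_q)\mu'$, where $\mu'$ is a monomial of $\partial_{q'}g$. By Lemma 3.2(ii) and (4), $\mu(y)=o(G)$. Lemma 3.2(ii) also gives $\nabla g(\bar y)=o(G)$. Consequently

$$\partial_qg(y)=o(G)\quad(q<p),\qquad \partial_pg(y)=\int_0^\sigma h(t)\,dt+o(G),\tag{5}$$

where $h(t)=\partial_p^2g(\bar y+te_p)=\sum_ah_at^a\ge0$.

We claim that the integral is at least $cG$. By (E1), applied to the nondecreasing primitive of $h$, it is at least $c|h_a|\sigma^{a+1}$ for every $a$. If $\sigma^{j_p-1}/G$ has a positive limit, the claim follows, because $h_{j_p-2}$ is a positive constant.

Otherwise $j_p=8$, $\sigma^7=o(G)$, and $\max_{i\in I_p}y_i^2\sigma^3\ge cG$. It follows from (4) that $i_0=\min I_p$ is less than $p$, and that $y_{i_0}^2\sigma^3\ge cG$.

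Consider the monomials of $\partial_p^2g$ in the first $p$ coordinates, evaluated at $y'=\bar y+\sigma e_p$. We have $G_0(y')=o(G)$, and $F_q(y')=o(G)$ for $q<p$. By Lemma 3.2(i), all the even monomials are $O(G/\sigma)$, and all except the $y_i^2y_p^2$, $i\in I_p$, are $o(G/\sigma)$. By (E2), every monomial is therefore $o(G/\sigma)$ unless it has the form $y_iy_{i'}y_p^2$ with $i,i'\in I_p$. Among these, $y_{i_0}^2y_p^2$ has a nonzero coefficient, and by (4) the others are negligible in comparison with it. Thus $|h_2|\sigma^3\ge cG$, which proves the claim.

Since $|\nabla g(y)|\le CG$, the claim and (5) show that $|\nabla g(y)|$ is of the exact order $G$. They also show that $\nu_q=0$ for $q<p$ and that $\nu_p>0$. Hence $\langle\nu,y\rangle=(\nu_p+o(1))y_p\to+\infty$. □

**Theorem 3.1.** *Every quasi-convex polynomial of degree at most eleven is regular at infinity.*

**Proof:** Normals to level sets are orthogonal to $M_f$, so we may restrict $f$ to $M_f^\perp$ and assume that $M_f=\{0\}$. If no $d_f(s)$ is odd, the level sets are bounded and there is nothing to prove.

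Otherwise choose a unit vector $s$ along which $f$ has odd degree $\kappa$ and leading coefficient $-a<0$. Write points as $y+ts$ with $y\perp s$. Then $L_\beta(f)$ is the epigraph of a finite convex function $\varphi_\beta$ on $s^\perp$, and $\varphi_\beta(y)$ is bounded when $(\beta,y)$ is bounded. The points in Definition 3.1 are thus $x^k=y^k+\varphi_{\beta_k}(y^k)s$ with $|y^k|\to\infty$. The normal $\nu^k$ is a positive multiple of $\xi^k-s$, where $\xi^k\in\partial\varphi_{\beta_k}(y^k)$.

If $\kappa=1$, then $f(y+ts)=g(y)-at$ with $g$ a convex polynomial. By Lemma 2.4, the degree of $g$ along every line is even and lies between two and ten. Lemma 3.3 gives $|\xi^k|\to\infty$, hence $\nu\perp s$, and then $\langle\nu,x^k\rangle=\langle\nu,y^k\rangle\to+\infty$.

If $\kappa\ge3$, then $4\kappa>11$, so Lemma 2.4 gives $d_f(e)=2\kappa$ for every nonzero $e\perp s$. By (E3), the leading form of $f$ on $s^\perp$ is positive definite. By Lemma 2.2, each monomial $y^\alpha t^{a'}$ of $f$ satisfies $\sum_p\alpha_p+2a'\le2\kappa$.

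Thus $-at^\kappa$ dominates $f$ when $|t|\ge C(1+|y|^2)$, while the positive definite form dominates when $|y|$ is large and $|t|\le c|y|^2$. Uniformly for bounded $\beta$, we obtain
$$c|y|^2-C\le\varphi_\beta(y)\le C(1+|y|^2).$$
For large $k$, convexity now gives $|\xi^k|\le C|y^k|$ and
$$\langle\xi^k,y^k\rangle\ge\varphi_{\beta_k}(y^k)-\varphi_{\beta_k}(0)\ge c|y^k|^2.$$
Hence $|\xi^k|\to\infty$ and $\xi^k/|\xi^k|\to\nu\perp s$. It follows that $\langle\nu,x^k\rangle\ge c|y^k|$ for large $k$. □

**Remark 1.** The constraints of $l_p$ programming [17] with positive even exponents,
$$f(x)=\sum_{j\ge1}(\langle a_j,x\rangle+c_j)^{p_j}+\langle a_0,x\rangle,$$
are regular at infinity in every degree. Indeed, at the points of Definition 3.1 we have $\nabla f(x^k)=a_0+\sum_j\lambda_j^ka_j$, where $\lambda_j^k=p_j(\langle a_j,x^k\rangle+c_j)^{p_j-1}$ and $\max_j|\lambda_j^k|\to\infty$. Divide by this maximum and pass to a limit $\nu'=\sum_j\lambda_ja_j$ along a subsequence. Whenever $\lambda_j\ne0$, we have $\lambda_j\langle a_j,x^k\rangle\to+\infty$. Thus $\langle\nu',x^k\rangle\to+\infty$, and $\nu$ is a positive multiple of $\nu'$.

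## 4. Extension of the Hoffman theorem to (quasi-)convex polynomial constraints

We begin with the local bound. Like Algorithm A of [12], its proof removes a constraint and lowers a dimension at every step.

**Theorem 4.1.** *Let the polynomials in* (1) *have arbitrary degrees, and let $\rho>0$. There is $\tau$ such that*
$$\operatorname{dist}(x,\mathcal R(b))\le\tau\,r(x,b)^{1/D}$$
*for all $x\in B_\rho$ and all $b$ with $\mathcal R(b)\cap B_\rho\ne\emptyset$.*

**Proof:** The distance is at most $2\rho$, so we may assume that $r(x,b)\le1$. For $I\subseteq J$ put $M_I=\bigcap_{i\in I}M_{f_i}$. Start with $x_0=x$, $I=\emptyset$ and $A_0=\mathbb R^n$.

At step $l$ we have a translate $A_l$ of $M_I$ that meets $\mathcal R(b)$, and a point $x_l\in A_l$. Let $r_l=r(x_l,b)$, and let $y_l$ be the projection of $x_l$ onto $A_l\cap\mathcal R(b)$. If $x_l=y_l$, stop.

Otherwise the midpoint of $x_l$ and $y_l$ is infeasible and violates some constraint $i$. The function $f_i$ is then not constant on $A_l$. Hence $i\notin I$ and $\dim M_{I\cup\{i\}}<\dim M_I$. Put $A_{l+1}=y_l+M_{I\cup\{i\}}$, let $x_{l+1}$ be the projection of $x_l$ onto $A_{l+1}$, and add $i$ to $I$.

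The process stops at a feasible point after at most $\min\{m,n\}$ steps. Both $|x_{l+1}-x_l|$ and $|x_{l+1}-y_{l+1}|$ are at most $|x_l-y_l|\le2\rho$, so all the points lie in $B_{(2n+3)\rho}$.

At step $l$, Lemma 2.3(i) and the violated constraint give
$$b_i<b_i+r_l-c\operatorname{dist}(x_l-y_l,M_{f_i})^{d_i}.$$
On the subspace $M_I$, which contains $x_l-y_l$, the distances to $M_{f_i}$ and to $M_{I\cup\{i\}}$ are seminorms with the same kernel, so they are equivalent. Therefore $|x_{l+1}-x_l|\le Cr_l^{1/d_i}$. Lipschitz continuity on the ball gives $r_{l+1}\le r_l+Cr_l^{1/d_i}$.

The product of the degrees used is at most $D$, and there are finitely many choices of $I$ and $i$. By induction, the total displacement is at most $Cr(x,b)^{1/D}$, with $C$ independent of $x$ and $b$. □

**Theorem 4.2.** *Suppose that the polynomials in* (1) *have degrees at most eleven or, more generally, are regular at infinity.*

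(i) *For every bounded set $\mathcal B\subset\mathbb R^m$ there is $\tau$ such that* (2) *holds for all $x\in\mathbb R^n$ and all $b\in\mathcal B$ with $\mathcal R(b)\ne\emptyset$.*

(ii) *Suppose also that the $f_i$ are convex, that $b$ is fixed, and that some $\bar x$ satisfies $f_i(\bar x)<b_i$ for all $i$. Then there is $\tau$ such that $\operatorname{dist}(x,\mathcal R(b))\le\tau\,r(x,b)$ for all $x\in\mathbb R^n$.*

**Proof:** Put $\theta=1/D$ in case (i). In case (ii) put $\theta=1$ and $\mathcal B=\{b\}$. In both cases every subsystem satisfies the local bound of Theorem 4.1 with exponent $\theta$, for right-hand sides in $\mathcal B$. In case (ii) this is Robinson's observation [14]: if $f_i(\bar x)\le b_i-\gamma$ for all $i$, and $x$ has residual $r$ in a subsystem, then $(\gamma x+r\bar x)/(\gamma+r)$ solves that subsystem.

Write
$$\delta=\operatorname{dist}(x,\mathcal R(b)),\qquad\eta=\max_i\operatorname{dist}(x,L_{b_i}(f_i)),\qquad\varepsilon=\min\{r(x,b),\eta\}.$$
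We first prove that

$$\delta\le C\varepsilon^\theta\qquad\text{whenever }b\in\mathcal B\text{ and }\delta\le1.\tag{6}$$

Suppose not. Then there are $x^k$ and $b^k\in\mathcal B$ with $0<\delta_k\le1$ and $\delta_k/\varepsilon_k^\theta\to\infty$. In particular $\varepsilon_k\to0$. Let $y^k$ be the projection of $x^k$ onto $\mathcal R(b^k)$. Moving $x^k$ towards $y^k$ preserves this projection and increases neither $r$ nor $\eta$. Moving it to distance $\min\{\delta_k,\varepsilon_k^{\theta/2}\}$, we may also assume that $\delta_k\to0$.

Put $L_i^k=L_{b_i^k}(f_i)$. Passing to a subsequence, we partition $J$ into three sets:

- $i\in J_1$ if $\operatorname{dist}(y^k,M_{f_i})$ is bounded;
- $i\in J_2$ if $\operatorname{dist}(y^k,M_{f_i})\to\infty$ and the distance from $y^k$ to the boundary of $L_i^k$ tends to zero;
- $i\in J_3$ otherwise, in which case $L_i^k$ contains a ball of fixed radius about $y^k$.

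*The constraints in $J_1$.* Let $M=\bigcap_{i\in J_1}M_{f_i}$. The points $y^k$ and $x^k$ lie within a bounded distance of $M$. The functions $f_i$, $i\in J_1$, are Lipschitz continuous on any such neighbourhood of $M$. Hence the residual of $x^k$ in this subsystem is at most $C\varepsilon_k$. Translate $x^k$ and $y^k$ along $M$ into a fixed ball, apply the local bound, and translate back. We obtain
$$z^k\in\bigcap_{i\in J_1}L_i^k,\qquad|z^k-x^k|\le C\varepsilon_k^\theta.$$

*The constraints in $J_2$.* If $J_2=\emptyset$, put $w^k=z^k$. Otherwise each $f_i$, $i\in J_2$, has a direction of odd degree $\kappa_i$. We have $\kappa_i\le D$, and $\kappa_i=1$ in case (ii). Lemma 2.3(ii) and the definition of $\varepsilon_k$ give $\operatorname{dist}(x^k,L_i^k)\le C\varepsilon_k^\theta$. Thus

$$\operatorname{dist}(z^k,L_i^k)\le C\varepsilon_k^\theta\qquad(i\in J_2).\tag{7}$$

We may assume that $y^k$ satisfies (4). Since $\operatorname{dist}(y^k,M)$ is bounded, division by $y_1^k,\dots,y_l^k$ in turn shows that $e_1,\dots,e_l\in M$.

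Let $\mathcal N$ be the compact set of all subsequential limits of outer unit normals to the sets $L_i^k$, $i\in J_2$, at boundary points within distance one of $y^k$. By regularity at infinity, each $\nu\in\mathcal N$ satisfies $\langle\nu,y^k\rangle\to+\infty$ along a subsequence. By (4), the list $\langle\nu,e_1\rangle,\dots,\langle\nu,e_l\rangle$ therefore has a nonzero entry, and its first nonzero entry is positive.

This property is preserved by convex combinations. Hence the projection of $\operatorname{conv}\mathcal N$ onto $M$ is a compact convex set not containing the origin. By separation, there are a unit vector $e\in M$ and $c_0>0$ with $\langle\nu,e\rangle\ge2c_0$ on $\mathcal N$. For large $k$, all the normals used to define $\mathcal N$ then have inner product at least $c_0$ with $e$. Put
$$t_k=c_0^{-1}\max_{i\in J_2}\operatorname{dist}(z^k,L_i^k),\qquad w^k=z^k-t_ke.$$
By (7), $|w^k-x^k|\le C\varepsilon_k^\theta$, and so $|w^k-y^k|\to0$.

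Suppose that $k$ is large and $w^k\notin L_i^k$ for some $i\in J_2$. Let $\hat w$ be the projection of $w^k$ onto $L_i^k$, and put $\nu=(w^k-\hat w)/|w^k-\hat w|$. Since $|\hat w-y^k|\le|w^k-y^k|\le1$, we get
$$0<\langle\nu,w^k-\hat w\rangle=\langle\nu,z^k-\hat w\rangle-t_k\langle\nu,e\rangle\le\operatorname{dist}(z^k,L_i^k)-c_0t_k\le0,$$
which is impossible. Thus $w^k$ satisfies the constraints in $J_2$.

*Conclusion.* The point $w^k$ satisfies the constraints in $J_1$, because $w^k-z^k\in M$. For large $k$ it satisfies those in $J_3$, because $|w^k-y^k|\to0$. Hence $\delta_k\le|x^k-w^k|\le C\varepsilon_k^\theta$. This contradiction proves (6), and with it the theorem for $\delta\le1$.

If $\delta>1$, let $y$ be the projection of $x$ onto $\mathcal R(b)$, and put $x'=y+(x-y)/\delta$. By (6), $\eta(x')\ge c$. The function $\eta$ is convex and vanishes at $y$, so $\eta(x)\ge c\delta$. With $r=r(x,b)$, Lemma 2.3(ii) gives $1<\delta\le C(r+r^{1/d_1})$. Thus $r$ is bounded away from zero, and $\delta\le Cr$. □

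**Corollary 4.1.** *Let $d_1\le11$, and let $\mathcal B\subset\mathbb R^m$ be bounded. There is $\tau$ such that, whenever $b,b'\in\mathcal B$ and both $\mathcal R(b)$ and $\mathcal R(b')$ are nonempty, the Hausdorff distance between these sets is at most $\tau|b-b'|^{1/D}$.*

**Proof:** Every $x\in\mathcal R(b')$ satisfies $r(x,b)\le|b-b'|$. Apply Theorem 4.2(i), and exchange $b$ and $b'$. □

**Corollary 4.2.** *Let $f_0,\dots,f_m$ be nonconstant quasi-convex polynomials of degree at most eleven, and let $f_0$ have a finite infimum $f^*$ on $\mathcal R(b)\ne\emptyset$. Let $S$ be the set of optimal solutions, and let $D_0$ be defined like $D$ for all $m+1$ polynomials. There is $\tau$ such that for all $x\in\mathbb R^n$,*
$$\operatorname{dist}(x,S)\le\tau(\epsilon+\epsilon^{1/D_0}),\qquad\epsilon=\max\{f_0(x)-f^*,\,r(x,b)\}.$$

**Proof:** A quasi-convex polynomial that is bounded below on a nonempty set (1) attains its infimum there ([2]; [12, Theorem 4.1]). Thus $S\ne\emptyset$. Apply Theorem 4.2(i) after adding the constraint $f_0(x)\le f^*$. □

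We finally show that the degree bound cannot be raised. As in Shironin's example [16], the system consists of an epigraph and a half-space.

**Theorem 4.3.** *The polynomial of degree twelve*
$$g(u,v)=6|u|^{12}+|v|^6+|u|^8|v|^2+\langle u,v\rangle^4,\qquad u,v\in\mathbb R^2,$$
*is convex. The system*

$$g(u,v)-t\le0,\qquad u_2\le0\tag{8}$$

*in $\mathbb R^5$ has a Slater point, and there is a sequence of points whose residuals tend to zero while their distances to its solution set tend to infinity.*

**Proof:** Fix a direction $(h,w)$, and put $U=|u|$, $V=|v|$, $H=|h|$, $W=|w|$. The second derivatives of the four terms of $g$ in this direction are at least
$$72U^{10}H^2,\qquad6V^4W^2,\qquad8U^6V^2H^2+2U^8W^2-32U^7VHW,\qquad-8U^3V^3HW,$$
respectively. For the last term we use its exact second derivative,
$$12\langle u,v\rangle^2(\langle h,v\rangle+\langle u,w\rangle)^2+8\langle u,v\rangle^3\langle h,w\rangle.$$
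The arithmetic-geometric mean inequality gives
$$4V^4W^2+8U^6V^2H^2\ge8U^3V^3HW,$$
$$2V^4W^2+2U^8W^2+72U^{10}H^2\ge4U^4V^2W^2+72U^{10}H^2\ge32U^7VHW.$$
Adding these inequalities shows that $g$ is convex. Any point with $u_2<0$ and $t>g(u,v)$ is a Slater point.

For $R\to\infty$ let $x_R=(u,v,t)$, where
$$u=(R^6,R^{-1/2}),\qquad v=(R^{13},-R^{14}),\qquad t=g(u,v).$$
Its residual is $R^{-1/2}$. We have $\langle u,v\rangle=(1+o(1))R^{19}$, and
$$\nabla_ug=(72|u|^{10}+8|u|^6|v|^2)u+4\langle u,v\rangle^3v,$$
$$\nabla_vg=(6|v|^4+2|u|^8)v+4\langle u,v\rangle^3u.$$
Hence $\partial g/\partial u_2=-(4+o(1))R^{71}$, while the other three partial derivatives are $O(R^{70})$.

If $x_R+\Delta$ solves (8), the $u_2$-component of $\Delta$ is at most $-R^{-1/2}$. For large $R$, the gradient inequality for the convex function $g-t$ at $x_R$ gives
$$0\ge3R^{71}R^{-1/2}-CR^{70}|\Delta|.$$
Thus $|\Delta|\ge cR^{1/2}$. □

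**Remark 2.** Both corollaries also fail in degree twelve. Relaxing $u_2\le0$ in (8) to $u_2\le\epsilon$ moves the solution set by an infinite Hausdorff distance, for every $\epsilon>0$. For the problem of minimizing $u_2^2$ subject to $g(u,v)\le t$, the points $x_R$ form a feasible minimizing sequence whose distance to the optimal set tends to infinity.

**Remark 3.** If the degrees are even, the exponent $1/D$ cannot be increased in Theorems 4.1 and 4.2(i). Put $l=\min\{m,n\}$ and take the standard chain (cf. [4])
$$x_1^{d_1}\le0,\qquad x_i^{d_i}\le x_{i-1}\quad(2\le i\le l),$$
together with the redundant constraints $x_1^{d_i}\le1$ for $l<i\le m$. Every solution has $x_1=\dots=x_l=0$. For $0<\epsilon<1$, a point with $x_i=\epsilon^{1/(d_1\cdots d_i)}$, $i\le l$, has residual $\epsilon$ and lies at distance at least $\epsilon^{1/D}$ from the solution set.

**Remark 4.** The boundedness of $\mathcal B$ is needed even in degree two. The system $x_1^2-x_2\le0$, $-x_1\le-R$, $x_2\le R^2$, with $R\geq1$, has the single solution $(R,R^2)$. The point $(R-1,(R-1)^2)$ has residual one and lies at distance at least $2R-1$ from it.
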